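# Best Possible Performance Guarantees for Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized treatment rule is judged by its Value, the mean response that it would produce. Existing guarantees bound the Value lost by an estimated rule through the prediction error of a regression or the complexity of a class of rules, and they are known to be sharp only in particular models. We determine the best possible guarantee, up to logarithmic factors, for every convex model and every class of rules. The required sample size is the largest ratio $r^{-1}\log N$, where $N$ is the length of the shortest list of rules that serves all distributions in a Kullback–Leibler ball of radius $r$. Equivalently, the classical lower bound based on the information in a single subject is always attained. No symmetry, smoothness, normality or overlap is assumed. The result extends to guarantees under a margin condition and, for unrestricted rules, to an unknown covariate distribution.

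## 1. Introduction

Patients with the same diagnosis often do best on different treatments. An individualized treatment rule (ITR) assigns a treatment on the basis of pretreatment variables, and its Value is the mean response that results from its use. Anyone planning to learn such a rule from a trial needs to know how many subjects are required before the estimated rule has nearly optimal Value.

There are two standard ways to bound this number. Qian and Murphy [15] fit a regression model and bound the reduction in Value by a power of the excess prediction error. They also show that prediction and treatment choice are mismatched: no reverse inequality holds, and the best predictor in a model need not give the best rule. The second way is to maximize an estimate of the Value and pay for the complexity of the class of rules [2, 13]. Matching lower bounds are known for smoothness and entropy classes [3, 19, 20] and for the worst case over a VC class [2, 13]. For a choice between two rules, with normal data and a convex symmetric model, Yata [22] gives the exact solution. To our knowledge, no general answer has been available.

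General answers do exist for estimation. Metric entropy determines the rate in Hellinger distance [4, 21], and a modulus of continuity determines the rate for a linear functional on a convex model [6]. Entropy also determines the sample size needed to evaluate a class of functionals, up to powers of the accuracy [12]. These results do not transfer, because the reduction in Value is not a distance: very different response functions can share a best rule.

The closest general result is that of Chen et al. [5]. For convex models they place the sample size, roughly, between the maximum and the product of a local quantity and a global one. Their theory also covers adaptive experiments, but its gap can be quadratic, so it does not determine rates of convergence.

We close this gap for independent subjects. Let $N(\bar\theta,r,\epsilon)$ be the length of the shortest random list of rules whose best member loses at most $\epsilon$ on average, under each distribution of the model within Kullback–Leibler divergence $r$ of $\bar\theta$. We prove that in every convex model the sample size needed to lose at most $\epsilon$ is

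$$
n^*(\epsilon)=\sup_{\bar\theta}\ \sup_{r>0}\ \frac{\log_2 N(\bar\theta,r,\epsilon)}{r},\tag{1.1}
$$

up to logarithmic factors in the sample size and in $\epsilon$. In regression models $r$ is an excess prediction error. Thus (1.1) gives a two-sided relation between Value and prediction error, in which a list of rules takes the place of the single fitted rule.

The proof draws on several earlier ideas. Conditioning on the best decision and applying the chain rule for information is due to Russo and Van Roy [16], who also proposed learning a cheaper substitute for that decision [17]. Foster et al. [8] used convexity to pay for the number of decisions instead of the number of models. Random lists are a form of the fractional covers of [5]. The new step is to choose the substitute again and again as data arrive, halving its information content each time.

Section 2 sets up the problem. Section 3 shows that the information lower bound is attained, and Section 4 derives (1.1). Section 5 treats margin conditions and an unknown covariate distribution. Section 6 shows that convexity and a logarithmic factor are both needed, and Section 7 discusses what remains open. Proofs are in the Appendix.

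## 2. Individualized treatment rules in convex models

Write $Z=(X,A,R)$ for the data on one subject. Here $X\in\mathcal X$ holds the pretreatment variables, $A$ is a treatment from a finite set $\mathcal A$, and $R\in[0,1]$ is a response, larger being better. An ITR is a map $d:\mathcal X\to\mathcal A$. Under the parameter $\theta$, the law of $Z$ is $P_\theta$, the conditional mean response is $Q_\theta(x,a)$, and the Value of $d$ is $V_\theta(d)=E\,Q_\theta(X,d(X))$. Let $\mathcal D$ be the class of rules under consideration. Unless stated otherwise, we assume only the following.

**Assumption 1.** The parameter set $\Theta$ is a convex subset of a real vector space. The maps $\theta\mapsto P_\theta$ and $\theta\mapsto V_\theta(d)\in[0,1]$ are affine. The laws $P_\theta$ have densities with respect to one $\sigma$-finite measure, and $2\le|\mathcal D|<\infty$.

This covers the following settings.

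(a) The law of $X$ and the randomization probabilities $p(a|x)$ are known. The parameter is the conditional law of $R$, restricted by $Q_\theta\in\mathcal Q$ for a convex set $\mathcal Q$. Examples are $l_1$ balls in any basis, smoothness classes, shape and sign constraints, and neighborhoods of these. The main effect of $X$ may be left unrestricted.

(b) The randomization is known, the law of $X$ is unknown, and $Q_\theta(x,\cdot)$ is restricted to a convex set separately for each $x$. The parameter is the law of $Z$. The nonparametric model of a multistage randomized trial is covered in the same way, since the Value of a regime is a weighted expectation under that law.

(c) As in (a), but the Value refers to a known target population other than that of the trial. Overlap may fail, and the Value need not be identified.

The *reduction in Value* of a rule, and the best guarantee available from $n$ independent subjects, are

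$$
\Delta_\theta(d)=\max_{d'\in\mathcal D}V_\theta(d')-V_\theta(d),\qquad
\mathfrak R_n=\inf_{\hat d}\ \sup_{\theta\in\Theta}E_\theta\Delta_\theta(\hat d).
$$

The infimum is over all procedures, possibly randomized, with values in $\mathcal D$.

The size of $\mathcal D$ enters our bounds only through

$$
\eta_\ell=\big(2^{-\ell}\log|\mathcal D|\big)^{1/2},
$$

where $\ell$ is a positive integer of our choice. If $\log|\mathcal D|$ is at most a power of $n$, then $\ell=O(\log n)$ makes $\eta_\ell$ smaller than any given power of $1/n$. An infinite class may be replaced by a finite subclass that approximates each rule's Value to within $\eta$, uniformly in $\theta$. This changes $\mathfrak R_n$, and the quantities $\Omega_n$ and $\mathfrak S_n$ below, by at most $\eta$.

Throughout, $K(\theta,\bar\theta)$ is the Kullback–Leibler divergence of $P_\theta$ from $P_{\bar\theta}$, and $I$ is mutual information. Logarithms are natural unless a base is shown. All priors have finite support.

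## 3. Relating the reduction in Value to the information in one subject

In this section we compare $\mathfrak R_n$ with a quantity defined by a single observation. Let $\theta$ have prior $\pi$ with mean $\bar\theta$. One subject carries the information

$$
I_\pi=I(\theta;Z)=E\,K(\theta,\bar\theta).
$$

Imagine an adviser who knows $\theta$ and recommends a random rule $U\in\mathcal D$, but may convey only $k$ nats. The least expected reduction in Value is Shannon's distortion–rate function

$$
D_\pi(k)=\min\{E\Delta_\theta(U): I(\theta;U)\le k\}.
$$

Define

$$
\Omega_n=\sup_\pi D_\pi(nI_\pi).
$$

**Theorem 3.1.** *For all positive integers $n$ and $\ell$,*

$$
\Omega_n\le\mathfrak R_n\qquad\text{and}\qquad \mathfrak R_{2\ell n}\le 2\ell\,\Omega_n+\eta_\ell .\tag{3.1}
$$

The proof is in Appendix A.2.

**Remarks.**

(1) The first inequality is the classical mutual information method [9, 14], of which Fano's method is a special case. The second is the main result. The adviser may spend the whole budget on what matters for treatment, whereas a trial also collects information of no use for that purpose. The theorem says that, in the worst case over a convex model, this freedom is worth only logarithmic factors.

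(2) The idea of the proof is as follows. An adviser can name the best rule with $\log|\mathcal D|$ nats. After a random number of subjects, fewer than $2n$, the next subject carries at most a fraction $1/(2n)$ of that amount about the advice. Averaging $\theta$ given the advice and the data produces a new prior with small $I_\pi$, and convexity keeps this prior in the model. The adviser can therefore switch to advice that takes half as many nats, at a cost of $\Omega_n$. After $\ell$ rounds almost no advice is needed.

One consequence is that two studies can be compared, for all classes of rules at once, by looking only at pairs of parameters.

**Corollary 3.1.** *Consider any other study, whose entire data set has law $P'_\theta$, and let $\mathfrak R'$ be its minimax reduction in Value. Suppose that*

$$
\mathrm{KL}(P'_\theta\,\|\,P'_{\bar\theta})\le nK(\theta,\bar\theta)\qquad\text{for all }\theta,\bar\theta\in\Theta .
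$$

*Then $\mathfrak R_{2\ell n}\le2\ell\,\mathfrak R'+\eta_\ell$. The map $\theta\mapsto P'_\theta$ need not be affine.*

**Remarks.**

(1) In settings (a) and (c), let the pairs $(X_i,A_i)$ be chosen by any known scheme that ignores the responses, such as blocking, matching or replication. Let the responses be conditionally independent. The divergence is then $n$ times that of one subject drawn from the average design. Such schemes therefore improve on independent sampling from that design by at most logarithmic factors.

(2) In the same settings, Pinsker's inequality gives

$$
K(\theta,\bar\theta)\ge 2E\big[Q_\theta(X,A)-Q_{\bar\theta}(X,A)\big]^2.\tag{3.2}
$$

Let $Q_\theta=\Phi\beta$ with $\beta$ in any convex set, and let $\Sigma=E\,\Phi^T\Phi$. Up to logarithmic factors, the trial is then at least as useful as one normal observation with mean $\Sigma^{1/2}\beta$ and covariance $(4n)^{-1}$ times the identity. The empirical Gram matrix need not be close to $\Sigma$, whereas the analysis of $l_1$-penalized least squares in the supplement to [15] relies on such closeness.

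## 4. A sample size formula

In this section we replace priors by the geometry of the model. For $B\subset\Theta$ and a positive integer $N$, let

$$
s_N(B)=\min_{\mathcal L}\ \sup_{\theta\in B}\ E\min_{d\in\mathcal L}\Delta_\theta(d),
$$

where $\mathcal L$ ranges over random nonempty lists of at most $N$ rules from $\mathcal D$. The list depends on neither $\theta$ nor any data. Put

$$
B(\bar\theta,r)=\{\theta\in\Theta:K(\theta,\bar\theta)\le r\},\qquad
\mathfrak S_n=\sup_{\bar\theta\in\Theta}\ \sup_{k=1,2,\dots}s_{2^{k-1}}\big(B(\bar\theta,k/n)\big).
$$

**Theorem 4.1.** *For all positive integers $n$ and $\ell$,*

$$
\mathfrak R_{8\ell^2n}\le2\ell\,\mathfrak S_n+4\eta_\ell\qquad\text{and}\qquad
\mathfrak S_{48\ell n}\le2\ell\,\mathfrak R_n+2^{-\ell}.\tag{4.1}
$$

Let $N(\bar\theta,r,\epsilon)$ be the least $N$ with $s_N(B(\bar\theta,r))\le\epsilon$, and define $n^*(\epsilon)$ by (1.1).

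**Corollary 4.1.** *Let $n$ and $\ell$ be positive integers, and let $\epsilon>0$.*

(i) *If $n\ge2n^*(\epsilon)$, then $\mathfrak R_{8\ell^2n}\le2\ell\epsilon+4\eta_\ell$.*

(ii) *If $n<n^*(\epsilon)/(48\ell)$, then $\mathfrak R_n>(\epsilon-2^{-\ell})/(2\ell)$.*

Both results are proved in Appendix A.3.

**Remarks.**

(1) The expectation in (3.2) is the excess prediction error of $Q_{\bar\theta}$ when $\theta$ is true. For binary responses with means in $[\delta,1-\delta]$, the divergence is also at most this error divided by $\delta(1-\delta)$. Up to constants, $B(\bar\theta,r)$ then consists of the parameters under which $Q_{\bar\theta}$ has excess prediction error at most $r$. The inequalities of [15, Section 3] bound the loss of the list with the single entry $\arg\max_aQ_{\bar\theta}(x,a)$. The best guarantee is found by allowing about $2^{nr}$ entries.

(2) The term $k=1$ is a modulus of continuity in the spirit of [6]. When the ball is all of $\Theta$, we obtain a global covering number as in [5]. The rate is often set by neither extreme, as the next example shows.

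**A toy example.** Let $X$ be uniform on $[0,1]^q$ with $q\ge2$, let $A=\pm1$ with equal probabilities, and allow all rules. Suppose that $Q(x,a)=m(x)+aT(x)$, where $T$ is 1-Lipschitz and nondecreasing in a biomarker $x_1$.

By (3.2), the best rule for the center of $B(\bar\theta,k/n)$ loses at most $\sqrt{2k/n}$ on that ball. Alternatively, divide the range of $(x_2,\dots,x_q)$ into cubes of side $h$, and in each cube threshold $x_1$ at a multiple of $h$. These rules form a list of log-length $O(h^{1-q}\log(1/h))$ whose best member always loses $O(h)$. Using the first list for small $k$ and the second for large $k$ gives

$$
\mathfrak S_n=O\big((\log n/n)^{1/(q+1)}\big).
$$

The exponent is correct, by the lower bound of [20] for functions that do not depend on $x_1$.

The model contains a translate of a Lipschitz ball, so $T$ itself cannot be estimated in $L_1$ or $L_2$ faster than $n^{-1/(q+2)}$ [18]. Treatment choice is thus polynomially easier than estimation here. This example can also be solved directly. Its purpose is to show why a general formula must count rules and not response functions.

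## 5. Two extensions beyond convexity

The guarantees of [15] use a margin condition and do not assume that the law of $X$ is known. Each of these features can make the set of distributions nonconvex. In this section we accommodate both.

### 5.1. The margin condition

Let $\rho_\theta(d,d')\ge0$ be convex in $\theta$ for each pair of rules. Define the *margin defect*

$$
b_\rho(\theta)=\max_{d,d'\in\mathcal D}\{\rho_\theta(d,d')-\Delta_\theta(d)-\Delta_\theta(d')\}\ \ge0 .
$$

To interpret it, let $g_\theta(x)$ be the difference between the two largest entries of $Q_\theta(x,\cdot)$, which is zero in case of a tie. Suppose that $\mathcal D$ contains the unrestricted optimal rule, and that $P_\theta(g_\theta(X)\le t)\le Ct^\alpha$ for all $t>0$, where $\alpha>0$. Then

$$
\Delta_\theta(d)+\Delta_\theta(d')\ge t\{P_\theta(d(X)\ne d'(X))-Ct^\alpha\}
$$

for all $t>0$, as in [19]. It follows that $b_\rho(\theta)=0$ for

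$$
\rho_\theta(d,d')=c\,P_\theta(d(X)\ne d'(X))^{1+1/\alpha},\qquad c=\tfrac12(2C)^{-1/\alpha}.\tag{5.1}
$$

We study guarantees of the form

$$
E_\theta\Delta_\theta(\hat d)\le\epsilon+b_\rho(\theta)\qquad\text{for all }\theta\in\Theta.\tag{5.2}
$$

Such a guarantee gives the rate $\epsilon$ wherever the margin condition holds, and it weakens only by the defect elsewhere. Let $\mathfrak R_n(\rho)$ be the least $\epsilon\ge0$ for which (5.2) is possible with $n$ subjects. Define $\Omega_n(\rho)$ and $\mathfrak S_n(\rho)$ as before, with $\Delta_\theta-b_\rho(\theta)$ in place of $\Delta_\theta$, and take the positive part of the result.

**Theorem 5.1.** *Let $n$ and $\ell$ be positive integers, and put $\rho'=\rho/(2\ell)$. Then $\Omega_n(\rho)\le\mathfrak R_n(\rho)$, and*

$$
\mathfrak R_{2\ell n}(\rho)\le2\ell\,\Omega_n(\rho')+\eta_\ell,\tag{5.3}
$$

$$
\mathfrak R_{8\ell^2n}(\rho)\le2\ell\,\mathfrak S_n(\rho')+4\eta_\ell,\tag{5.4}
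$$

$$
\mathfrak S_{48\ell n}(\rho)\le2\ell\,\mathfrak R_n(\rho')+2^{-\ell}.\tag{5.5}
$$

**Remarks.**

(1) Taking $\rho=0$ gives Theorems 3.1 and 4.1. The only new cost is a logarithmic factor in the margin constant.

(2) The exponent of [15] comes from lists of length one. Consider setting (a) with $p(a|x)\ge S^{-1}$ and $\rho$ as in (5.1). Let $\bar d$ be best for $\bar\theta$, and let $u$ be the probability that it differs from a best rule for $\theta$. Cauchy–Schwarz and (3.2) give $\Delta_\theta(\bar d)^2\le SuK(\theta,\bar\theta)$. The definition of the defect gives $cu^{1+1/\alpha}\le\Delta_\theta(\bar d)+b_\rho(\theta)$. Hence

$$
\Delta_\theta(\bar d)\le b_\rho(\theta)+C'K(\theta,\bar\theta)^{(1+\alpha)/(2+\alpha)},
$$

where $C'$ depends on $S$, $c$ and $\alpha$. Theorem 5.1 says that longer lists account for every possible improvement in a guarantee of the form (5.2).

### 5.2. An unknown covariate distribution

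Now let $\Theta$ be a convex, dominated family of conditional laws of $R$ given $(X,A)$. The randomization is known, the law $\mu$ of $X$ is arbitrary and unknown, and all rules are allowed. To avoid questions of measurability we take $\mathcal X$ countable. No bound depends on its size.

For $t\ge0$, the choice $\rho(d,d')=t\,\mu(d\ne d')$ has defect

$$
b_t(\theta,\mu)=\int(t-g_\theta(x))_+\,\mu(dx),
$$

as is seen by maximizing separately at each $x$. The margin condition above makes this at most $Ct^{1+\alpha}$.

Let $\mathfrak R_n^*(t)$ be the infimum of those $\epsilon\ge0$ for which one procedure, not depending on $\mu$, has expected reduction in Value at most $\epsilon+b_t(\theta,\mu)$ for all $\theta$ and $\mu$. Thus $\mathfrak R^*_n(0)$ is the ordinary minimax reduction in Value. Let $\Omega_n^*(t)$ be the supremum of $\Omega_n(\rho)$ over the models in which $\mu$ is known and finitely supported.

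**Theorem 5.2.** *For all $t\ge0$ and all positive integers $n$ and $\ell$, we have $\Omega_n^*(t)\le\mathfrak R_n^*(t)$ and*

$$
\mathfrak R^*_{2\ell n}(t)\le2\ell\,\Omega_n^*\Big(\frac t{2\ell}\Big)+\big\{2^{-\ell}(2\ell n+1)\log|\mathcal A|\big\}^{1/2}.\tag{5.6}
$$

The proof is in Appendix A.4. In the worst case over $\mu$, knowing the covariate distribution is therefore worth only logarithmic factors. Inequalities (5.5) and (A.5) do not involve $|\mathcal D|$, so the characterization by lists also holds here, with an additional supremum over $\mu$.

## 6. Limits of the results

In this section we give two examples, both verified in Appendix A.5. The first concerns the factor that multiplies $\Omega_n$.

**Proposition 6.1.** *Let $L\ge2$ be an integer and let $M=2^L-1$. There is a model satisfying Assumption 1, with $|\mathcal D|=2^M$, such that*

$$
\mathfrak R_m\ge\frac18\quad\text{for }m\le\frac M2,\qquad
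\Omega_n\le\frac{8+\log_2(M/n)}{L}\quad\text{for }n\le M.
$$

Take $M/n$ of the order of a power of $L$. Then the factor $2\ell$ multiplying $\Omega_n$ in (3.1), which is of order $\log n$, cannot be replaced by $o(\log n/\log\log n)$. This remains so if the sample size is inflated by any power of $\log n$.

The second example shows that convexity cannot be dropped.

**Proposition 6.2.** *For every $m\ge1$ there is a nonconvex model with two rules such that $\mathfrak S_n=0$ for all $n>16$, while $\mathfrak R_m\ge1/(32\sqrt m)$.*

## 7. Discussion

In a convex model, finding the attainable rate for an ITR reduces, up to logarithmic factors, to counting the rules needed to serve a ball of distributions. No estimator has to be constructed or analyzed.

The results have several limits. The procedures are obtained from a minimax theorem, and we make no claim that they can be computed efficiently. Response-adaptive trials are not characterized. Our margin condition counts ties against the margin, whereas that of [15] permits them. We do not know whether the logarithmic factor in the sample size is needed.

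Finally, exact sparsity is not a convex restriction. However, a preliminary estimate may confine the parameter to a convex set, as the $l_1$ and prediction bounds in Lemma A.1 of [15] do. Our results then apply to that set and the remaining subjects.

## Appendix

We use standard facts about information, all of which can be found in [14]. Besides the chain rule and data processing, these are:

- Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$.
- $I(\theta;Y)\le E\,\mathrm{KL}(P_{Y|\theta}\|P')$ for every fixed law $P'$.
- $\mathrm{KL}(P\|P')\ge P(G)\log\{1/P'(G)\}-\log2$ for every event $G$.
- A nonnegative integer variable with mean at most $y$ has entropy at most $\log(1+y)+y\log(1+1/y)$.

We prove Theorem 5.1, which contains Theorems 3.1 and 4.1.

### A.1. Two lemmas

**Lemma A.1.** *Consider a dominated experiment with finitely many decisions. Let the loss, which may depend on the data, be bounded for each $\theta$. Then the minimax risk is attained, and it equals the supremum of the Bayes risks over priors with finite support.*

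*Proof.* Randomized procedures form a convex, weak-$*$ compact subset of a finite power of $L_\infty$. For each prior the average risk is affine and weak-$*$ continuous in the procedure. It is also affine in the prior. For a function affine in each of two variables ranging over convex sets, and continuous in one that ranges over a compact set, Fan's minimax theorem [7] allows the minimum and the supremum to be exchanged. ∎

The next lemma controls the loss accumulated over successive changes of rule. Since $\theta$ takes finitely many values, each conditional mean of $\theta$ is a finite convex combination and lies in $\Theta$.

**Lemma A.2.** *Let $\theta$ have a prior, and let $U_0,\dots,U_\ell$ be random rules with $\Delta_\theta(U_0)=0$. For $j<\ell$, let $\mathcal G_j$ be a $\sigma$-field such that $U_j$ is $\mathcal G_j$-measurable and $U_{j+1}$ is conditionally independent of $\theta$ given $\mathcal G_j$. Put $\theta_j=E[\theta|\mathcal G_j]$ and $\rho'=\rho/(2\ell)$. If $\epsilon\ge0$ and*

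$$
E\Delta_{\theta_j}(U_{j+1})\le\epsilon+E\,b_{\rho'}(\theta_j)\qquad\text{for all }j<\ell,\tag{A.1}
$$

*then $E\Delta_\theta(U_\ell)\le2\ell\epsilon+E\,b_\rho(\theta)$.*

*Proof.* Write $e_j=E\Delta_\theta(U_j)$ and $\bar b=E\,b_\rho(\theta)$. The Value is affine, and $E[\theta|\mathcal G_j,U_{j+1}]=\theta_j$. Therefore

$$
e_{j+1}-e_j=E[V_{\theta_j}(U_j)-V_{\theta_j}(U_{j+1})]\le E\Delta_{\theta_j}(U_{j+1}).\tag{A.2}
$$

For every rule $d$,

$$
\Delta_{\theta_j}(d)\ge V_{\theta_j}(U_j)-V_{\theta_j}(d)=E[\Delta_\theta(d)-\Delta_\theta(U_j)\mid\mathcal G_j].
$$

Convexity gives $\rho_{\theta_j}(d,d')\le E[\rho_\theta(d,d')|\mathcal G_j]$. Combining these facts, we obtain $b_\rho(\theta_j)\le E[b_\rho(\theta)+2\Delta_\theta(U_j)|\mathcal G_j]$. Also $b_{\rho'}\le b_\rho/(2\ell)$, because $\Delta\ge0$. Hence

$$
E\,b_{\rho'}(\theta_j)\le(\bar b+2e_j)/(2\ell).\tag{A.3}
$$

By (A.1)–(A.3), $e_{j+1}\le(1+1/\ell)e_j+\epsilon+\bar b/(2\ell)$. Since $e_0=0$,

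$$
e_\ell\le\ell\{(1+1/\ell)^\ell-1\}\{\epsilon+\bar b/(2\ell)\}\le2\ell\epsilon+\bar b.\qquad∎
$$

### A.2. Proofs of the information bounds

**The lower bound and Corollary 3.1.** For any prior and any procedure,

$$
I(\theta;\hat d)\le I(\theta;Z_1,\dots,Z_n)\le nE\,K(\theta,\bar\theta)=nI_\pi.
$$

Thus $E\Delta_\theta(\hat d)\ge D_\pi(nI_\pi)$, which gives $\Omega_n(\rho)\le\mathfrak R_n(\rho)$. For the study in Corollary 3.1, the information is at most $E\,\mathrm{KL}(P'_\theta\|P'_{\bar\theta})\le nI_\pi$. Hence $\Omega_n\le\mathfrak R'$, and the corollary follows from (3.1).

**Proof of (5.3).** Put $m=2\ell n$ and $\epsilon=\Omega_n(\rho')$. By Lemma A.1, it is enough to fix a prior and find a procedure with

$$
E\Delta_\theta(\hat d)\le2\ell\epsilon+E\,b_\rho(\theta)+\eta_\ell.
$$

Given $\theta$, let $Z_1,\dots,Z_m$ be independent with law $P_\theta$. Let $\tau_0,\dots,\tau_{\ell-1}$ be uniform on $\{0,\dots,2n-1\}$, independent of each other and of $(\theta,Z_1,\dots,Z_m)$. Put

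$$
t_j=\tau_0+\dots+\tau_{j-1},\qquad W_j=(\tau_0,\dots,\tau_{j-1},Z_1,\dots,Z_{t_j}).
$$

We construct rules $U_j$, each a function of $\theta$, $W_j$ and independent auxiliary randomness, such that

$$
k_j:=I(U_j;\theta\mid W_j)\le2^{-j}\log|\mathcal D|.
$$

Let $U_0$ be a best rule for $\theta$. Suppose that $U_j$ has been constructed for some $j<\ell$.

*Step 1: the next subject says little about $U_j$.* Note that $t_j+2n\le m$, and let $Z'=Z_{t_{j+1}+1}$. Given $(\theta,W_j)$, the observations after time $t_j$ are independent of $U_j$. The chain rule, the uniform law of $\tau_j$ and data processing give

$$
2n\,I(U_j;Z'\mid W_{j+1})=I(U_j;Z_{t_j+1},\dots,Z_{t_j+2n}\mid W_j)\le k_j.\tag{A.4}
$$

*Step 2: a new prior on the model.* Let $\mathcal G_j=\sigma(U_j,W_{j+1})$ and $\theta_j=E[\theta|\mathcal G_j]$. Given $(\theta,\mathcal G_j)$, the observation $Z'$ has law $P_\theta$. As $\theta\mapsto P_\theta$ is affine, its law given $\mathcal G_j$ is $P_{\theta_j}$.

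Given $W_{j+1}=w$, the variable $\theta_j$ is a function of $U_j$. Its conditional law $\pi_w$ is thus a prior on $\Theta$ with at most $|\mathcal D|$ atoms, and

$$
I_{\pi_w}=I(U_j;Z'\mid W_{j+1}=w).
$$

*Step 3: a cheaper rule.* Apply the definition of $\Omega_n(\rho')$ to $\pi_w$. It gives a transition kernel from $U_j$ to a rule $U_{j+1}$ such that, conditionally on $W_{j+1}=w$,

$$
I(U_j;U_{j+1}\mid w)\le nI_{\pi_w},\qquad
E[\Delta_{\theta_j}(U_{j+1})-b_{\rho'}(\theta_j)\mid w]\le\epsilon .
$$

The kernel can be chosen measurably in $w$. Indeed, we may take one that maximizes $E[V_{\theta_j}(U_{j+1})|w]$ under the information constraint. The objective and the constraint are continuous in the kernel and in the conditional law of $(\theta,U_j)$, both of which range over finite-dimensional compact sets. The measurable maximum theorem [1, Theorem 18.19] then supplies a Borel maximizer.

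Draw $U_{j+1}$ from this kernel with fresh randomness. It is conditionally independent of $\theta$ given $\mathcal G_j$, and (A.1) holds. By data processing and (A.4),

$$
k_{j+1}\le I(U_{j+1};U_j\mid W_{j+1})\le n\,I(U_j;Z'\mid W_{j+1})\le k_j/2.
$$

This completes the induction.

*Step 4: removing the dependence on $\theta$.* Lemma A.2 gives $E\Delta_\theta(U_\ell)\le2\ell\epsilon+E\,b_\rho(\theta)$. Draw $\hat d$ afresh from the conditional law of $U_\ell$ given $W_\ell$. For the fixed prior, this is a randomized function of the data alone. The divergence of the law of $(\theta,W_\ell,U_\ell)$ from that of $(\theta,W_\ell,\hat d)$ equals $k_\ell$. Since $0\le\Delta\le1$, Pinsker's inequality yields

$$
E\Delta_\theta(\hat d)\le E\Delta_\theta(U_\ell)+\sqrt{k_\ell/2}\le2\ell\epsilon+E\,b_\rho(\theta)+\eta_\ell.\qquad∎
$$

### A.3. Proofs of the bounds based on lists

**Proof of (5.4).** We first show that, for every $\rho$,

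$$
\Omega_{4\ell n}(\rho)\le\mathfrak S_n(\rho)+2^{-\ell}.\tag{A.5}
$$

Fix a prior $\pi$ with mean $\bar\theta$. Put $y=nI_\pi$ and $\kappa=\max\{1,\lceil nK(\theta,\bar\theta)\rceil\}$. Then $E(\kappa-1)\le y$, and $\theta\in B(\bar\theta,k/n)$ on the event $\{\kappa=k\}$. For each value $k$ of $\kappa$, averaging over the random list shows that some fixed list $\mathcal L_k$ of at most $2^{k-1}$ rules satisfies

$$
E\Big[\min_{d\in\mathcal L_k}\Delta_\theta(d)-b_\rho(\theta)\ \Big|\ \kappa=k\Big]\le\mathfrak S_n(\rho).
$$

If $y\le2^{-\ell}$, let $U$ be the single rule in $\mathcal L_1$. Then $I(\theta;U)=0$ and $P(\kappa>1)\le2^{-\ell}$. Hence $E[\Delta_\theta(U)-b_\rho(\theta)]\le\mathfrak S_n(\rho)+2^{-\ell}$.

If $y>2^{-\ell}$, let $U$ be a best member of $\mathcal L_\kappa$. Then $E[\Delta_\theta(U)-b_\rho(\theta)]\le\mathfrak S_n(\rho)$. Writing $H$ for entropy, we also have

$$
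I(\theta;U)\le H(\kappa)+E(\kappa-1)\log2\le y\{1+\log(1+2^\ell)+\log2\}\le4\ell nI_\pi .
$$

This proves (A.5). Now apply (5.3) with $4\ell n$ in place of $n$, and then (A.5) with $\rho'$. Since $2\ell\,2^{-\ell}\le3\eta_\ell$, we obtain (5.4). ∎

**Proof of (5.5).** Put $\epsilon=\mathfrak R_n(\rho')$. Let $\hat d$ be a procedure based on $n$ subjects with $E_\theta\Delta_\theta(\hat d)\le\epsilon+b_{\rho'}(\theta)$ for all $\theta$. Fix $\bar\theta$ and $k$, and let $B=B(\bar\theta,k/(48\ell n))$. For $\theta\in B$,

$$
\mathrm{KL}(P_\theta^n\|P_{\bar\theta}^n)\le k/(48\ell).
$$

*Case $k>6\ell$.* Form a list by running $\hat d$ on $2^{k-1}$ independent samples from $P_{\bar\theta}^n$. Fix $\theta\in B$, and let $G$ be the event $\{\Delta_\theta(\hat d)\le2\epsilon+2b_{\rho'}(\theta)\}$. By Markov's inequality, $G$ has probability at least $1/2$ under $\theta$. The divergence is at most $k/8$, so the probability of $G$ under $\bar\theta$ is at least $\frac14e^{-k/4}\ge2^{-2-k/2}$.

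All runs therefore miss $G$ with probability at most $\exp(-2^{k/2-3})\le2^{-\ell}$. As $2b_{\rho'}\le b_\rho$, the best member of the list has expected loss at most $2\epsilon+b_\rho(\theta)+2^{-\ell}$.

*Case $k\le6\ell$.* The divergence is now at most $1/8$. By Pinsker's inequality, any two of the laws $P_\theta^n$ with $\theta\in B$ are within $1/2$ in total variation. The set $B$ is convex, since $K(\cdot,\bar\theta)$ is convex.

Let $\theta$ have any prior on $B$, and let $U_0$ be a best rule for $\theta$. Given $U_j$, put $\theta_j=E[\theta|U_j]\in B$, and let $U_{j+1}$ be the output of $\hat d$ on a fresh sample from $P_{\theta_j}^n$. Lemma A.2 applies with $\mathcal G_j=\sigma(U_j)$ and gives

$$
E\Delta_\theta(U_\ell)\le2\ell\epsilon+E\,b_\rho(\theta).
$$

The variables $\theta,U_0,\dots,U_\ell$ form a Markov chain. Any two rows of the kernel from $U_j$ to $U_{j+1}$ are within $1/2$ in total variation, so each such kernel contracts total variation by a factor $1/2$. The joint law of $(\theta,U_\ell)$ is therefore within $2^{-\ell}$ of the product of its marginals. An independent copy of $U_\ell$ thus has expected loss at most $2\ell\epsilon+E\,b_\rho(\theta)+2^{-\ell}$.

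The prior was arbitrary. By Lemma A.1 with no data, one random rule has expected loss at most $2\ell\epsilon+b_\rho(\theta)+2^{-\ell}$ at every $\theta\in B$. This rule is a list of length one, and (5.5) follows. ∎

**Proof of Corollary 4.1.** If $n\ge2n^*(\epsilon)$, then $N(\bar\theta,k/n,\epsilon)\le\lfloor2^{k/2}\rfloor\le2^{k-1}$ for all $\bar\theta$ and $k$. Hence $\mathfrak S_n\le\epsilon$, and (4.1) gives (i).

Conversely, suppose that $\mathfrak S_m\le\epsilon$. For $r>0$, take $k=\lceil mr\rceil$. Then $\log_2N(\bar\theta,r,\epsilon)\le k-1\le mr$, so $m\ge n^*(\epsilon)$. Under the hypothesis of (ii) we therefore have $\mathfrak S_{48\ell n}>\epsilon$, and (4.1) gives (ii). ∎

### A.4. Proof of Theorem 5.2

The lower bound follows from Theorem 5.1 for each fixed $\mu$. For the upper bound we combine Appendix A.2 with the leave-one-out device of Haussler, Littlestone and Warmuth [10]; see also [11]. Put $m=2\ell n$, let $\epsilon^*$ be the right side of (5.6), and write

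$$
\delta_\theta(x,a)=\max_{a'}Q_\theta(x,a')-Q_\theta(x,a).
$$

Fix a multiset $\mathbf x$ of $m+1$ points of $\mathcal X$, and consider the following experiment. The sequence $X_1,\dots,X_{m+1}$ is a uniformly random ordering of $\mathbf x$. Treatments and responses are observed for the first $m$ subjects, and a treatment must be chosen for $X_{m+1}$. There are at most $|\mathcal A|^{m+1}$ rules on $\mathbf x$.

Let $\theta$ have a prior and be independent of the ordering. We repeat the construction of Appendix A.2. Let $\mu_j$ be the empirical law of $X_{t_j+1},\dots,X_{m+1}$, which is a function of $W_j$. Given $(\theta,W_j)$, the later observations are still independent of $U_j$, so (A.4) holds.

Given $(\theta,\mathcal G_j)$, the next observation $Z'$ is distributed as one subject from the model with known covariate law $\mu_{j+1}$. We carry out Steps 2 and 3 in that model, with $\epsilon=\Omega_n^*(t/(2\ell))$. Each new rule is extended to the rest of $\mathbf x$ by a fixed treatment. As before, $k_{j+1}\le k_j/2$.

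Define

$$
e_j=E\,\delta_\theta(X_{m+1},U_j(X_{m+1})),\qquad \bar b=E(t-g_\theta(X_{m+1}))_+.
$$

Given $(\theta,W_{j+1},U_j,U_{j+1})$, the point $X_{m+1}$ has law $\mu_{j+1}$. Hence $e_j$ and $e_{j+1}$ are the expected reductions in Value of $U_j$ and $U_{j+1}$ under $\mu_{j+1}$, and $\bar b=E\,b_t(\theta,\mu_{j+1})$. Since $\mu_{j+1}$ is $\mathcal G_j$-measurable, (A.1)–(A.3) hold with Values and defects computed under $\mu_{j+1}$. The same recursion gives $e_\ell\le2\ell\epsilon+\bar b$.

Step 4 applies with $k_\ell\le2^{-\ell}(m+1)\log|\mathcal A|$. By Lemma A.1, there is a randomized map $\psi_{\mathbf x}$ from the data to $\mathcal A$ such that, for every $\theta$,

$$
E_\theta\,\delta_\theta\big(X_{m+1},\psi_{\mathbf x}(Z_1,\dots,Z_m)\big)\le\epsilon^*+E(t-g_\theta(X_{m+1}))_+.\tag{A.6}
$$

In the original problem, define $\hat d(x)=\psi_{\mathbf x}(Z_1,\dots,Z_m)$ with $\mathbf x=\{X_1,\dots,X_m,x\}$. Let $X_{m+1}$ be an independent draw from $\mu$. Given their multiset, $X_1,\dots,X_{m+1}$ are in uniformly random order. Thus (A.6) holds conditionally on the multiset, and taking expectations proves (5.6). ∎

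### A.5. Proofs of Propositions 6.1 and 6.2

In both examples $R$ is binary, and $A=\pm1$ with equal probabilities, independently of $X$.

**Proof of Proposition 6.1.** Let $\mathcal X$ consist of groups of sizes $2^j$, $j=0,\dots,L-1$. In the trial, $X$ is uniform on these $M$ points. The target population gives mass $1/L$ to each group, spread uniformly within it. Let $Q_\theta(x,a)=\frac12+a\theta_x$ with $\theta\in[-\frac14,\frac14]^M$, and allow all rules.

Take the $\theta_x$ independent and equal to $\pm\frac14$ with equal probabilities. With $m\le M/2$ subjects, each point is unobserved with probability at least $1/2$. It is then treated wrongly with probability $1/2$, at a cost of $1/2$. Hence $\mathfrak R_m\ge1/8$.

Now take any prior, and let $v=\sum_x\operatorname{var}(\theta_x)$. We may assume that $v>0$. By (3.2), $nI_\pi\ge2vn/M$. Let $U$ use the sign of $\theta_x$ in the groups with $2^j\le vn/M$, and the sign of $E\theta_x$ elsewhere. The former groups contain at most $2vn/M$ points, so $I(\theta;U)\le nI_\pi$.

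At any other point the loss is at most $2|\theta_x-E\theta_x|$. By Cauchy–Schwarz, group $j$ therefore costs at most $(2/L)\min\{1/4,(v/2^j)^{1/2}\}$. At most $1+\log_2(M/n)$ groups satisfy $vn/M<2^j\le v$, and those with $2^j>v$ cost at most $7/L$ in total. This gives the bound on $\Omega_n$. ∎

**Proof of Proposition 6.2.** Let $X$ be uniform on $[0,1]$, let $r_1,r_2,\dots$ be the Rademacher functions, and put $\gamma=1/(16\sqrt m)$. For $\theta=1,2,\dots$, let

$$
Q_\theta(x,a)=\tfrac12+\tfrac18r_\theta(x)+(-1)^\theta\gamma a.
$$

Let $\mathcal D$ consist of the two constant rules. By (3.2), distinct parameters have divergence at least $1/16$. For $n>16$, the balls with $k=1$ are therefore single points. For $k\ge2$, the list may contain both rules. Hence $\mathfrak S_n=0$.

The vectors $(r_\theta(X_i))_{i\le m}$, $\theta=1,2,\dots$, are independent and uniform on $\{\pm1\}^m$. Average the likelihood of $m$ subjects over the first $h$ even values of $\theta$, and let $h\to\infty$. By the law of large numbers and Scheffé's lemma, the mixture converges in total variation to the law with $Q=\frac12+\gamma a$. The odd values give $Q=\frac12-\gamma a$ in the same way.

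The divergence between these two limits is at most $17m\gamma^2<1/8$, so they are within $1/4$ in total variation. The wrong rule costs $2\gamma$. Thus $\mathfrak R_m\ge2\gamma\cdot\frac12\cdot\frac34\ge1/(32\sqrt m)$. ∎
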